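# Which Field First? The Complexity of Auditing Two Procedures When Items Differ

Claude

*Autonomous unpublished manuscript*

*Working paper, January 2027*

**Abstract.** An auditor must decide whether to release a batch of original answers or a reviewer's answers, and pays separately for each review and each answer key. For binary answers, Bui and Mai compute the audit of least expected price in polynomial time from five counts. They assume that the items are independent and share one law and one pair of prices. We show that this result does not extend to items that differ, under standard complexity assumptions. With item-dependent laws and prices the problem is PSPACE-complete, even when the items are independent, every law has full support and neither procedure starts ahead. Hardness also appears very close to the solved case. For every fixed $d$, it is NP-hard to approximate the optimum on $N$ items to a suitable inverse-polynomial accuracy, even when all prices, and all corresponding probabilities, agree within a factor $1+N^{-d}$. There is therefore no fully polynomial approximation scheme unless P equals NP. In both results every item counts equally towards the score and hides only two bits.

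## 1 Introduction

An auditor comparing two procedures reaches a report on which they almost certainly agree. She still has to show that the report does not favour the procedure she intends to reject. The reviewer's answer would show this for ten units. The answer key costs one, and the original answer is right half the time. If she intends to keep the originals, a key confirming this one is enough. If she intends to use the reviewer, a key refuting it is enough. In either case, trying the key first costs about $1+\tfrac12\times10=6$ units. The key is worth buying although it has almost no bearing on which procedure wins, and its outcome decides whether a ten-unit purchase remains outstanding.

Outstanding purchases delay one another. Suppose two postponed reviews cost three and five units, and each has a small chance, proportional to its price, of ending the audit early. Weighted by those chances, the amount spent before such an ending is proportional to $3\times3+5\times8=49$. The other order also gives 49, which is $(8^2+3^2+5^2)/2$. The cost of postponing thus involves the square of the total postponed. That total is set partly by the auditor's decisions and partly by keys like the one above.

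Neither effect causes trouble when items are interchangeable. Bui and Mai [1, Theorem 6] show that, for two procedures with binary answers, five counts then determine an optimal purchase. They note that their argument does not cover heterogeneous settings. Yet reports differ in difficulty and in the cost of checking them, and there is reason to hope that such differences are harmless. When all reviews are on file and a tie is impossible, an exact choice amounts to testing whether at least $k$ of $n$ independent bits equal one. That problem has a polynomial-time optimal policy for arbitrary prices and probabilities [3, 4]. Can the two results be combined?

We show that they cannot, unless the complexity classes involved collapse. The problem is NP-hard, and has no fully polynomial approximation scheme, when the items are nearly identical (Theorem 1). When they may differ freely, it is PSPACE-complete (Theorem 2). The second proof turns the two examples above into a game. The auditor moves by choosing which field of an item to buy first, chance moves by revealing keys, and the expected price records the squared distance of a sum from a target.

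## 2 Setting and terminology

The auditor chooses one procedure for the whole batch and may stop only when no value of the missing evidence could overturn that choice. We use the model of [1, Section 4.1], except that each item has its own law and prices.

There are $N$ unresolved items. Item $t$ has two hidden *fields*. Its *review* reveals $D_t$, which is 1 if the reviewer disagrees with the original and 0 otherwise. Its *key* reveals $Z_t$, which is 1 if the original is wrong and 0 otherwise. The pairs $(D_t,Z_t)$ are independent across items. The input gives each item's four probabilities and two positive prices as rational numbers in binary. A *record* assigns values to all fields. On a record the reviewer leads by
$$\sigma+\sum_t D_t(2Z_t-1),$$
where $\sigma$ is its lead on items resolved earlier.

For a tolerance $h$, the revealed fields *certify* the original if this lead is at most $h$ on every compatible record. They certify the reviewer if it is at least $-h$ on every compatible record. A policy is *valid* if it stops only with a certificate, including on records of probability zero. Validity therefore depends on neither the laws nor the prices. We write $\mathrm{OPT}$ for the least expected price of a valid policy. Randomized policies are mixtures of deterministic ones, so all policies below are deterministic and valid.

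Our constructions use $h=0$. Each item initially contributes a value in $[-1,1]$. The original earns a *credit* for each unit by which the upper end falls, and the reviewer earns one for each unit by which the lower end rises (Table 1). The original is certified at $N+\sigma$ credits and the reviewer at $N-\sigma$.

*Table 1. Credits supplied by one item.*

| Revealed | Original | Reviewer |
|---|---|---|
| Nothing, or only $D=1$ | 0 | 0 |
| $D=0$, with or without the key | 1 | 1 |
| Only $Z=0$ | 1 | 0 |
| Only $Z=1$ | 0 | 1 |
| $(D,Z)=(1,0)$ | 2 | 0 |
| $(D,Z)=(1,1)$ | 0 | 2 |

**A worked example.** Let $N=2$ and $\sigma=-1$, so the original needs one credit and the reviewer three. A disagreement on the first item helps neither. If its key then shows $Z=1$, the reviewer has two credits. Either value of the second key now ends the audit.

**Ordering a list of purchases.** Suppose purchases $e$ with prices $c_e>0$ and weights $w_e\ge0$ are made in sequence, and $R_e$ is the amount spent up to and including $e$. Each pair contributes the later weight times the earlier price to $\sum_e w_eR_e$. Hence
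$$\sum_e w_eR_e\ \ge\ \sum_e w_ec_e+\sum_{\{e,f\}}\min\{w_ec_f,\,w_fc_e\},\tag{1}$$
where the last sum is over pairs of distinct purchases. Equality holds when the purchases are sorted by decreasing $w_e/c_e$. This is Smith's rule [5].

## 3 Audits when items are nearly identical

Consider a batch on which the reviewer is expected to win narrowly, so that one agreement or one correct original would end the audit. A policy is then just a list of fields. Even this list is hard to optimize.

**Theorem 1 (Small differences are enough).** *For every integer $d\ge1$ there is a constant $a$ such that approximating $\mathrm{OPT}$ within a factor $1+N^{-a}$ is NP-hard. This holds with $h=0$, $\sigma=1-N$ and full-support laws, even when any two prices, and the probabilities of the same outcome on any two items, are within a factor $1+N^{-d}$.*

*Proof.* We reduce from Exact Cover by 3-Sets [6]. Take $s$ triples on at most $3s$ elements, with $s$ large, and put $N=6s+1$ and $M=N^{d+2}$.

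*A flow problem.* Number nodes $0,\ldots,\rho$, with a source first, then the triples, then the elements. Thus $\rho<N$. Each triple receives three arcs from the source, of sizes $M+1$, $M+1$ and $M-2$. It sends an arc of size $M$ to each of its elements. Arc $i\in\{1,\ldots,N-1\}$ has size $c_i$, tail $\alpha_i$ and head $\beta_i>\alpha_i$.

For a selection $x\in\{0,1\}^{N-1}$ and $1\le\ell\le\rho$, let
$$X_\ell=\sum_{i:\,\alpha_i<\ell\le\beta_i}c_ix_i ,$$
and let $T_\ell$ be $M$ times the number of element nodes numbered at least $\ell$. Taking successive differences shows that $X_\ell=T_\ell$ for all $\ell$ exactly when every element receives $M$ and flow is conserved at every triple. A triple's inflow is a multiple of $M$ only if none or all of its incoming arcs are selected. Such an $x$ therefore exists exactly when there is an exact cover.

*The items.* Create an item for each arc, and an item $N$ with $c_N=M$ and $\alpha_N=\beta_N=0$. Item $i$ takes the values $(0,0)$, $(0,1)$ and $(1,0)$ with probabilities $\eta g_i$, $\eta a_i$ and $\eta b_i$, where
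$$g_i=Gc_i(M+N-i),\qquad a_i=c_i(M+\beta_i),\qquad b_i=c_i(M+\alpha_i).$$
Otherwise it is $(1,1)$. Its key costs $c_i$ and its review $c_i+\Delta_i$. Set $\Delta_N=3$. For $i<N$, with $U_\ell=\sum_{j:\alpha_j\ge\ell}c_j$, set
$$\Delta_i=\frac{L_i}{\sum_{j\ge i}g_j},\qquad L_i=(a_i-b_i)\Big(\frac{c_i}2+\sum_{j>i}c_j\Big)+c_i\sum_{\alpha_i<\ell\le\beta_i}(U_\ell+T_\ell).$$
We take $G$ to be a sufficiently large fixed power of $M$, and then $1/\eta$ to be a sufficiently large fixed power of $G$. Since $L_i$ does not involve $G$, we have $0<\Delta_i\le\mathrm{poly}(M)/G\le1$ for $i<N$. Prices, and corresponding probabilities, agree within a factor $1+O(N/M)$, as required.

*Policies are lists.* Any revealed 0 certifies the original. If only 1s appear, the reviewer needs every key and all but at most one review. A policy that stops at its first certificate is thus a list of those fields, followed until a 0 appears.

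Let $P$ be the price of the whole list. For each record $e$ on which exactly one item differs from $(1,1)$, let $w_e$ be the corresponding $g_i$, $a_i$ or $b_i$, and let $R_e$ be the price paid. The expected price is
$$P+\eta\sum_e w_e(R_e-P)+O(\eta^2\,\mathrm{poly}(G)).\tag{2}$$
Review $N$ costs at least one more than any other review. For our small $\eta$, an optimal list must omit it. This fixes $P$, and the record on which item $N$ is $(0,1)$ contributes nothing to the sum in (2).

Let $x_i=1$ if key $i$ precedes review $i$, and $x_i=0$ otherwise, with $x_N=1$. Give each purchase the total weight of the records that it is first to detect.

- The first purchase on item $i$ has price $c_i+(1-x_i)\Delta_i$ and weight $g_i+a_i-x_i(a_i-b_i)$.
- For $i<N$, the second has price $c_i+x_i\Delta_i$ and weight $c_ir_i$, where $r_i=M+\alpha_i+x_i(\beta_i-\alpha_i)$.

The ratio of weight to price is $G(M+N-i)+O(\mathrm{poly}(M))$ for a first purchase, and at most $2M$ for a second. Smith's rule therefore makes all first purchases in the order $1,\ldots,N$, and then the second purchases. This order is consistent with $x$, so it is the best list for that $x$. Call its weighted sum $\Psi(x)$.

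*Evaluating the list.* For $i<N$, keep $\Delta_i$ only where it multiplies some $g_j$. This changes $\Psi$ by at most $\mathrm{poly}(M)/G$. Apart from a constant, the first purchases and the delay they cause to the second purchases contribute
$$\sum_{i<N}x_i\Big[(a_i-b_i)\sum_{j>i}c_j-\Delta_i\sum_{j\ge i}g_j\Big].$$
By (1), the second purchases contribute a further
$$\frac12\sum_{i,j<N}c_ic_j\min\{r_i,r_j\}+\frac12\sum_{i<N}c_i^2r_i .$$
The items with $r_i\ge M+\ell$ have total size $U_\ell+X_\ell$. Apart from a constant, the last display is therefore
$$\frac12\sum_\ell(U_\ell+X_\ell)^2+\frac12\sum_{i<N}c_i(a_i-b_i)x_i .$$
Now $\frac12(U_\ell+X_\ell)^2$ equals $\frac12(X_\ell-T_\ell)^2+(U_\ell+T_\ell)X_\ell$ plus a constant. The definition of $\Delta_i$ cancels all the linear terms, leaving
$$\Psi(x)=\Psi_0+\frac12\sum_\ell(X_\ell-T_\ell)^2+O(\mathrm{poly}(M)/G),$$
with $\Psi_0$ computable in polynomial time.

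Choose $G$ and $\eta$ so that the errors change the expected price by at most $\eta/10$ in total. For a computable number $\theta$, we then have $\mathrm{OPT}\le\theta+\eta/10$ if an exact cover exists, and $\mathrm{OPT}\ge\theta+4\eta/10$ otherwise. All fields together cost at most $4NM$, so the relative gap is inverse polynomial in $N$. ∎

The expected price of a list is easy to compute exactly. Finding a policy within the stated factor is therefore NP-hard as well.

## 4 Audits when items differ freely

The auditor in Section 3 never has to revise her plan. When several credits are needed, one purchase can change the best order of fields on other items. This dependence can carry an arbitrary polynomial-space computation.

**Theorem 2 (Optimal auditing is PSPACE-complete).** *Deciding whether $\mathrm{OPT}\le\theta$, for a given instance and rational $\theta$, is PSPACE-complete. Hardness holds with $h=0$, $\sigma=0$ and full-support laws. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm computes the successive purchases of an optimal policy on all such instances.*

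The difficulty is that a game has turns, whereas an auditor may buy any field at any time. Prices alone do not force her to make each choice on time. While she needs many credits, she can postpone several cheap purchases at no loss. We therefore repeat each move on more items than she can afford to postpone. The main part of the expected price then enforces the turns, and a much smaller part scores the game.

### 4.1 A game played with sums

We start from the PSPACE-complete problem of deciding a formula
$$\Phi=\exists\xi_1\forall u_1\cdots\exists\xi_m\forall u_m\ \varphi(\xi,u),$$
where $\varphi$ is a conjunction of clauses with three literals each [7]. Put $k=m+3$.

**Lemma 3 (Repeated moves).** *In polynomial time one can construct bits $x_1,\ldots,x_n$ divided into rounds $1,\ldots,m+1$, with $k$ bits in each of the first $m$ rounds, and positive integers $c_i$, $v_j$ and $T$ with the following properties. Write $X=\sum_ic_ix_i$ and $V=\sum_jv_ju_j$.*

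1. *If $\Phi$ is true, the bits of each round $j$ can be chosen as functions of $u_1,\ldots,u_{j-1}$ so that $X+V=T$ for every $u$.*
2. *If $X+V=T$, the bits of each round $j\le m$ have a common value $\xi_j$, and $\varphi(\xi,u)$ holds.*

*Proof.* Round $m+1$ holds bits $\bar\xi_j$ and $\bar u_j$ for each $j$, and two slack bits per clause. Require $x_i+\bar\xi_j=1$ for every bit $x_i$ of round $j\le m$, and require $u_j+\bar u_j=1$. For each clause, require its three literal bits and two slack bits to sum to 3. Here $\xi_j$ is represented by one bit of round $j$, and negated literals by barred bits. This system has both properties.

Multiply the $e$th equation by $6^e$ and add. Each left side is at most 5, so there are no carries and the sum is equivalent to the system. Every bit occurs in some equation, so its coefficient is positive. ∎

### 4.2 The audit instance

Each bit $x_i$ becomes a *choice item*, and $x_i=1$ will mean that its key is bought first. Each $u_j$ becomes a *coin*, an item like the report in the introduction. Define
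$$S=T+\sum_ic_i+\sum_jv_j,\qquad \gamma=2^{-m-6},\qquad \lambda=\frac{20S^5}{\gamma},$$
$$\Lambda=(2m+2)\lambda,\qquad \tau=\frac{\Lambda+1}2 .$$
For a bit $i$ in round $j$, put
$$\lambda_i=(2j-1)\lambda,\qquad p_i=\frac{c_i}{\lambda_i},\qquad \Delta_i=\frac{1-p_i}{1+p_i}\;c_i\Big(\Lambda+1+T+\frac{c_i}2\Big).\tag{3}$$
A small $\eta>0$ will be chosen at the end. For now we allow zero prices and zero probabilities.

*Table 2. The $N=2n+m+5$ items. The initial lead is zero.*

| Item | Base law of $(D,Z)$ | Key price | Review price |
|---|---|---|---|
| Choice item $i\le n$ | $(0,0)$ with probability $p_i$, else $(1,1)$ | $c_i$ | $c_i+\eta\Delta_i$ |
| Coin $j\le m$ | $(0,0)$ or $(0,1)$, equally likely | $j\lambda$ | $\Lambda$ |
| Two reserves | $(0,1)$ | 0 | $\Lambda$ |
| Gate | $(0,1)$ or $(1,1)$, equally likely | 0 | $\tau$ |
| Anchor | $(1,1)$ | 0 | $2k\Lambda$ |
| $n+1$ padding items | $(1,0)$ | 0 | 0 |

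To sample the actual record, first draw a *base record* $\omega$ from Table 2. Then apply independent *mutations*. A choice item equal to $(1,1)$ becomes $(0,1)$ with probability $\eta c_i$. A coin equal to $(0,0)$ becomes $(1,0)$ with probability $\eta v_j$. A mutation changes only a review.

In the base record, call a choice item a *hit* if it is $(0,0)$. Let $u_j=1$ if coin $j$ has $Z=0$, and $u_j=0$ otherwise. Let $F$ be the set of base records with no hit and with $D=1$ at the gate. The probability of no hit is $q=\prod_i(1-p_i)\ge1-S/\lambda\ge\frac12$.

We may assume that all free fields are bought at the start. The original then needs $N-2(n+1)=k$ more credits. On $F$ only $m+2$ are available, so the reviewer must be certified there. Without the anchor's review, certifying the reviewer on a base record takes two credits from every choice item and from the gate, and one from every coin. This is possible only on $F$.

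Let $P(\cdot)$ be the price a given policy pays on a record, without the surcharges $\eta\Delta_i$. Write $\omega^i$ and $\omega^{[j]}$ for $\omega$ with only choice item $i$, or only coin $j$, mutated. Define $C_0=\mathbb E\,P(\omega)$ and $C_1=\mathbb E\,\Gamma(\omega)$, where
$$\Gamma(\omega)=\sum_{i:\text{ review bought on }\omega}\Delta_i+\sum_{i\text{ not a hit}}c_i\big[P(\omega^i)-P(\omega)\big]+\sum_{j:u_j=1}v_j\big[P(\omega^{[j]})-P(\omega)\big].$$
Neither $C_0$ nor $C_1$ depends on $\eta$. Since $k\le S$ and $\Lambda\le2S\lambda$, the unsurcharged prices and the $\Delta_i$ total at most $W=15S^2\lambda$. Consequently $|\Gamma|\le2SW$, and
$$\big|\text{expected price}-C_0-\eta C_1\big|\le3\eta^2S^2W.\tag{4}$$
There are three errors in this expansion, each at most $\eta^2S^2W$. They come from records with several mutations, from replacing the probability of exactly one specified mutation by $\eta c_i$ or $\eta v_j$, and from evaluating surcharges on the base record.

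### 4.3 Enforcing the turns and scoring the game

A strategy for the game gives a natural audit. Fix a rule that chooses the bits of round $j$ from $u_1,\ldots,u_{j-1}$. The corresponding *ordered policy* stops as soon as it has a certificate, and until then proceeds as follows.

1. For $j=1,\ldots,m+1$, buy one field of each choice item in round $j$: the key if $x_i=1$ and the review otherwise. Then, if $j\le m$, buy the key of coin $j$.
2. If no choice item has shown a 0, buy the gate's review.
3. If a choice item or the gate has shown a 0, *settle* by buying reviews of the reserves and of the coins with $Z=1$.
4. Otherwise buy the missing reviews of choice items, then the reviews of coins with $Z=0$ in decreasing order of $v_j$, then the missing keys. If a purchase exposes a mutation, settle at once.
5. If there is still no certificate, buy all remaining fields.

Call a policy *tight* if it attains the least value $C_0^*$ of $C_0$. An item is *touched* once one of its fields is bought. The *late fields* are the second fields of choice items and the reviews of coins with $Z=0$. With $z=m-\sum_ju_j$ and $A=\sum_ic_i+\sum_jj\lambda$, put
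$$P_1=A+(z+2)\Lambda,\qquad P_F=A+\tau+\sum_ic_i+(m-z)\Lambda .$$

**Lemma 4 (Timing).** *Ordered policies are tight, and $C_0^*$ is computable in polynomial time. A policy that is not tight has $C_0\ge C_0^*+1/Q$, where $Q=2^{m+1}\Lambda^n$. On every base record, a tight policy behaves as follows.*

*(a) It never buys the anchor's review. Outside $F$ it buys no late field. On $F$ it buys no review of a reserve or of a coin with $Z=1$.*

*(b) It buys the gate's review only after touching every choice item and finding no hit.*

*(c) It buys the key of coin $j$ only after touching some item in each of rounds $1,\ldots,j$.*

*(d) Its price is $P_F$ on $F$, and $P_1+\tau$ on the other records without a hit. It is $P_1$ on records with one hit and $P_1-\Lambda$ on records with two.*

For a tight policy, consider the run with no hit and coin values $u$. Let $x_i(u)=1$ if the first purchase on item $i$ is its key, and $x_i(u)=0$ otherwise. The gate's review is needed on these records. By (b), the bits are therefore defined and do not depend on the gate's value. Let $X=\sum_ic_ix_i(u)$.

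**Lemma 5 (Score).** *There is a rational $B$, computable in polynomial time, such that every tight policy satisfies*
$$C_1\ge B+\frac q4\,\mathbb E_u(X+V-T)^2-\gamma .$$
*Every ordered policy also satisfies $C_1\le B+\frac q4\mathbb E_u(X+V-T)^2+\gamma$.*

Appendices A and B prove these two lemmas.

*Proof of Theorem 2.* For membership in PSPACE, evaluate the Bellman recursion depth first. Its depth is at most $2N$, and certificates are recognized by counting credits. After multiplication by the probability of the current history, all values have a common denominator with polynomially many bits.

For hardness, take
$$\eta=\min\Big\{\frac{\gamma}{3S^2W},\ \frac1{Q(2SW+|B|+1)}\Big\},$$
so that the error in (4) is at most $\eta\gamma$. If $\Phi$ is true, Lemmas 3–5 give an ordered policy of expected price at most $C_0^*+\eta(B+2\gamma)$.

Conversely, suppose a policy has expected price below $C_0^*+\eta(B+6\gamma)$. It is tight, because any other policy pays at least
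$$C_0^*+1/Q-2\eta SW-\eta\gamma\ \ge\ C_0^*+\eta(B+6\gamma).$$
If $X+V\ne T$ for even one $u$, the squared term in Lemma 5 is at least $2^{-m}/8=8\gamma$, and the price is again too high. So $X+V=T$ for every $u$.

By Lemma 3, the bits of round $j\le m$ share a value $\xi_j(u)$, and $\varphi(\xi(u),u)$ holds. By Lemma 4(c), one of those bits is fixed before the key of any coin $j,\ldots,m$ is bought. Reviews of coins reveal nothing on base records. Hence $\xi_j$ depends only on $u_1,\ldots,u_{j-1}$, and $\Phi$ is true.

To remove the zeros, mix each item's law with weight $\varepsilon$ on the uniform law, and raise each zero price to $\varepsilon$. The valid policies are unchanged, and each expected price moves by at most $N(W+2)\varepsilon$. Choose $\varepsilon$ to make this $\eta\gamma$. Then $\Phi$ is true exactly when $\mathrm{OPT}\le C_0^*+\eta(B+4\gamma)$. Every number has polynomially many bits.

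Finally, suppose an optimal policy can be run in polynomial time. Given $u$, run it on the corresponding record in $F$. Read $\xi_j$ from its first purchase in round $j$ if that purchase precedes the keys of coins $j,\ldots,m$, and put $\xi_j=0$ otherwise. This is a polynomial-time strategy for the existential player, and the argument above shows that it wins whenever $\Phi$ is true. So $\Phi$ is true exactly when this strategy wins against every $u$, which gives $\mathrm{PSPACE}\subseteq\mathrm{coNP}$. When $\varphi$ does not mention $u$, one run decides satisfiability, which gives $\mathrm P=\mathrm{NP}$. Together these imply $\mathrm P=\mathrm{PSPACE}$. ∎

## 5 Related work

The problem lies between sequential testing, where tests have prices, and costly search, where one object can be examined in several ways. We know of no earlier hardness result for the adaptive audit of two procedures.

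**Audits on a fixed batch.** The model and the five-count policy are due to Bui and Mai [1]. Kuboyama [2] studies certificates when only labels are bought. The computational lower bound in [1] concerns certificates chosen with hindsight and needs a growing number of procedures. For two procedures, [1, Theorem 4] computes the cheapest hindsight certificate in polynomial time at arbitrary prices. Their Theorem 5 shows that a search can be expensive, but does not address the complexity of planning it.

**Sequential testing.** Ben-Dov [3] and Salloum and Breuer [4] solve the $k$-of-$n$ problem. Testing is NP-hard for weighted threshold functions, by a reduction from knapsack [8], and for monotone DNF formulas whose terms share variables [9]. Our items have equal weight and share nothing. Under arbitrary correlations, finding one successful test already contains min-sum set cover [10, 11]. Theorem 1 needs correlation only within disjoint pairs of tests.

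**Search with a choice of inspection.** The closest hardness result is that of Fu, Li and Liu [12] for Pandora's problem with optional inspection. They also use small probabilities to obtain a convex function of a subset sum. Their reduction is from Partition, and their problem lies in NP. Its NP-hardness carries over to more general Markov search [13]. PSPACE-hardness is known for games against nature [14], variants of stochastic knapsack [15] and online stochastic matching [16]. Those problems supply large item sizes, a graph or a prescribed order of moves. Here all of that structure must come from prices and probabilities.

**Ideas used in the proofs.** Charging a test only when it succeeds follows the amortization of Kleinberg, Waggoner and Weyl [17]. Obtaining a square by equating scheduling weights with lengths is classical [18]. Lemma 3 adds repeated moves to the usual encoding of formulas as subset-sum games [19]. Our contribution is to realize the moves, the turns and the score of such a game with independent two-bit items.

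## 6 Scope and implications

A team with only a few kinds of report can still plan exactly. If the items fall into $\kappa$ classes with common laws and prices, keeping Bui and Mai's four item counts for each class, together with the lead, gives a recursion with $N^{O(\kappa)}$ states. Theorem 1 shows that the dependence on $\kappa$ cannot be made polynomial unless P equals NP.

Both lower bounds concern exact or highly accurate optimization. The gap is exponentially small in Theorem 2 and inverse polynomial in Theorem 1. Neither excludes an approximation within a fixed factor $1+\varepsilon$. Both constructions also vary prices and laws together. We do not settle the case of exactly common prices with different laws, or of an exactly common law with different prices.

## 7 Conclusion

Auditing two binary procedures is tractable when the items are identical. It is also tractable when only keys are bought and a tie is impossible. Allowing different items and two priced fields together makes the problem PSPACE-complete, and very small differences already make it NP-hard. The cheapest certificate on a completed record remains easy to compute on all these instances, so the difficulty lies in deciding what to buy before the outcomes are known.

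## Appendix A. Proof of Lemma 4

We replace prices by charges with the same expectation, and then bound the total charge separately on each base record. Throughout this appendix there are no mutations or surcharges.

Call a coin's key *helpful* if it has $Z=0$ on a record outside $F$, or $Z=1$ on a record in $F$. Use the following charges.

- The first purchase on choice item $i$ is charged $\lambda_i$ if the item is a hit, and zero otherwise.
- The key of coin $j$ is charged $2j\lambda$ if it is helpful, and zero otherwise.
- The gate's review is charged $\Lambda+1$ if it shows $D=0$, and zero otherwise.
- Every other purchase is charged its price.

In the first three cases, whether the purchase is made is independent of the event that triggers its charge. For a coin, this holds because its review is constant, $F$ does not depend on it, and its key is a fair bit. The expected total charge is therefore $C_0$.

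Give coin $j$ the *rate* $2j\lambda$ if its key is helpful, and $\Lambda$ otherwise. Outside $F$, also give each reserve the rate $\Lambda$, each hit $i$ the rate $\lambda_i$, and the gate the rate $\Lambda+1$ if it has $D=0$. There are then at least $m+3=k$ rated items. Outside $F$, let $L(\omega)$ be the sum of the $k$ smallest rates. On $F$, let $L(\omega)$ be $\sum_ic_i$ plus the rates of the coins.

Every policy is charged at least $L(\omega)$. If it buys the anchor's review, its charge is at least $2k\Lambda>L(\omega)$. Suppose it does not. Outside $F$ it needs $k$ more credits for the original. Only rated items can supply them, each supplies at most one, and obtaining that credit incurs at least the item's rate. On $F$ it needs the second field of every choice item and a reviewer's credit from every coin, with the same conclusion.

An ordered policy is charged exactly $L(\omega)$. On $F$ this is immediate. Outside $F$, step 1 meets the items of rate below $\Lambda$ in nondecreasing order of rate, and step 3 adds credits at rate $\Lambda$. The gate is bought only when there is no hit, in which case all $k$ rated items are needed. Thus $C_0^*=\mathbb E\,L$. It can be computed by following an ordered policy and tracking its position, the number of hits and the number of coins seen with $Z=0$.

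A policy is therefore tight exactly when its charge is $L(\omega)$ on every base record. Charges are integers and each base record has probability at least $1/Q$, which gives the stated gap. Outside $F$, equality means the following.

$(*)$ Exactly $k$ rated items supply a credit. They have the $k$ smallest rates, each is charged exactly its rate, and nothing else is charged.

We now prove the four properties.

(a) Each excluded purchase would raise the charge above $L(\omega)$.

(b) Otherwise the history before the purchase extends to a base record with a hit and with $D=0$ at the gate. The gate then supplies a credit although $k$ items have smaller rates, contrary to $(*)$.

(c) Suppose some round $j'\le j$ is untouched when key $j$ is bought. Extend the history so that all $k$ items of that round are hits and $u_j=1$. Coin $j$ supplies a credit at rate $2j\lambda$, although $k$ items have the smaller rate $(2j'-1)\lambda$. This contradicts $(*)$.

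(d) Take a record with at most two hits. We first show that every choice item is touched. On $F$ the certificate requires this. Outside $F$, making an untouched item a hit leaves the run unchanged. At most $m+3=k$ rates are then below $\Lambda$, so $(*)$ requires that item to supply a credit, a contradiction.

Every coin's key is also bought. Otherwise we could make it helpful without changing the run. Tightness would then require the coin to supply a credit at charge $2j\lambda$, which is impossible without its key.

These purchases cost $A$. With $s\in\{1,2\}$ hits they supply $m-z+s$ credits. By (a), (b) and $(*)$, the only other purchases are $z+3-s$ reviews of price $\Lambda$. With no hit and outside $F$, they are the gate and $z+2$ such reviews. On $F$, they are the gate and all late fields. This gives the four prices. ∎

## Appendix B. Proof of Lemma 5

We split $\mathbb E\,\Gamma$ according to the number of hits. Fix a tight policy, and consider a choice item $i$ that is not a hit in $\omega$. Lemma 4(a) has two consequences that we use repeatedly.

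- If review $i$ is bought first, the run on $\omega^i$ is the same as on the base record in which $i$ is made a hit. That record lies outside $F$, so the policy never buys the key that would distinguish them.
- If key $i$ is bought first and $\omega\notin F$, the mutation is never seen. A coin's mutation is likewise never seen when $\omega\notin F$.

**Two or more hits.** This event has probability at most $(S/\lambda)^2/2$. Since $|\Gamma|\le2SW$, it contributes at most $15S^5/\lambda$ in absolute value.

**One hit.** By Lemma 4(d), a choice item other than the hit contributes either zero or $\Delta_i-c_i\Lambda$. Equation (3) gives
$$|\Delta_i-c_i\Lambda|\le c_i\max\{1+T+c_i/2,\ 2p_i\Lambda\}\le4S^2c_i .$$
The event has probability at most $S/\lambda$, so these terms contribute at most $4S^4/\lambda$ in absolute value.

The hit itself contributes $\Delta_i$ if its review is bought first. Until it is touched, the run agrees with the run without hits. Item $i$ is the only hit with probability $qp_i/(1-p_i)$. Records with at least one hit therefore contribute
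$$\frac q2\,\mathbb E_u\sum_i(1-x_i)\frac{2p_i\Delta_i}{1-p_i},\tag{5}$$
up to an error of at most $20S^5/\lambda=\gamma$.

**No hit, outside $F$.** If $x_i=0$, mutating item $i$ lowers the price from $P_1+\tau$ to $P_1$. The contribution is
$$\frac q2\,\mathbb E_u\sum_i(1-x_i)(\Delta_i-c_i\tau).\tag{6}$$

**Records in $F$.** Here every choice item's review is bought, and $P(\omega^i)=P_1$ when $x_i=0$. The gate is bought before every late field, since otherwise changing the gate to $D=0$ would contradict Lemma 4(a). No coin's review is bought before its key, since otherwise setting that key to $Z=1$ would contradict the same statement.

For $x_i=1$, let $R_i$ be the total price of the late fields bought on $\omega$, up to and including review $i$. For $u_j=1$, define $R'_j$ in the same way for the review of coin $j$. Condition on $F$ and on the history $\mathcal H$ just before review $i$ is bought as a second field. We claim that
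$$\mathbb E[P(\omega^i)\mid\mathcal H]\ge\mathbb E[P_1\mid\mathcal H]+\tau+R_i .\tag{7}$$

The runs on $\omega$ and $\omega^i$ agree until that review. Once it is bought, the policy has paid $\sum_{i'}c_{i'}+\tau+R_i$, together with the prices of the coin keys in $\mathcal H$. Certifying the reviewer now requires the anchor's review. Buying all missing coin and reserve reviews instead is cheaper and certifies the original. For a lower bound we may thus assume that the policy certifies the original.

It must then buy both reserve reviews and hold a credit from every coin. A coin known to have $Z=1$ costs a further $\Lambda$. The keys of untouched coins are independent fair bits given $\mathcal H$. An untouched coin $j$ therefore costs at least $\min\{\Lambda,\ j\lambda+\Lambda/2\}=j\lambda+\Lambda/2$ in expectation. Adding these amounts proves (7). The same argument applies to $\omega^{[j]}$ and $R'_j$, because that mutation also gives the original one extra credit. An ordered policy attains equality in both cases.

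Averaging over histories, the contribution of $F$ is at least
$$\frac q2\,\mathbb E_u\Big[\sum_i\big(\Delta_i+c_i(P_1-P_F)\big)+\tau X+V(P_1-P_F+\tau)+\sum_{i:x_i=1}c_iR_i+\sum_{j:u_j=1}v_jR'_j\Big].\tag{8}$$
In the last two sums, a choice review has weight and price $c_i$. A coin review has weight $v_j$ and price $\Lambda\ge v_j$. By (1), these sums total at least
$$\frac12X^2+\frac12\sum_ic_i^2x_i+XV+Y,\qquad Y=\Lambda\Big(V+\sum_{j<j'}u_ju_{j'}\min\{v_j,v_{j'}\}\Big).\tag{9}$$
Step 4 of an ordered policy follows Smith's rule, so it attains (9).

**Adding the contributions.** Substitute (9) into (8), and add (5) and (6). Inside the common factor $\frac q2\mathbb E_u$, and apart from $\frac12X^2+XV$, the coefficient of $x_i$ is
$$2c_i\tau+\frac{c_i^2}2-\frac{1+p_i}{1-p_i}\Delta_i=-c_iT,$$
by (3). The terms that depend on the policy are therefore
$$\frac12X^2+XV-TX=\frac12(X+V-T)^2-\frac12(V-T)^2 .$$
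The total is $B+\frac q4\mathbb E_u(X+V-T)^2$, where
$$B=\frac q2\,\mathbb E_u\Big[\sum_i\Big(\frac{2\Delta_i}{1-p_i}+c_i(P_1-P_F-\tau)\Big)+V(P_1-P_F+\tau)+Y-\frac{(V-T)^2}2\Big].$$
The bracket is an explicit quadratic polynomial in independent fair bits, so $B$ is computable in polynomial time. The only error is the one in (5), and ordered policies attain (7) and (9). This proves both bounds. ∎

## References

[1] T. V. Bui and T. Mai. Who should verify? Reviewer selection with partial information and outcome audits. arXiv:2611.26770, 2026.

[2] T. Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.

[3] Y. Ben-Dov. Optimal testing procedures for special structures of coherent systems. *Management Science*, 1981.

[4] S. Salloum and M. A. Breuer. An optimum testing algorithm for some symmetric coherent systems. *Journal of Mathematical Analysis and Applications*, 1984.

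[5] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 1956.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[8] L. A. Cox, Y. Qiu and W. Kuehner. Heuristic least-cost computation of discrete classification functions with uncertain argument values. *Annals of Operations Research*, 1989.

[9] S. R. Allen, L. Hellerstein, D. Kletenik and T. Ünlüyurt. Evaluation of DNF formulas. arXiv:1310.3673, 2013.

[10] U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[11] R. Ghuge, J. Moondra and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

[12] H. Fu, J. Li and D. Liu. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*, 2023.

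[13] R. Bowers, E. Lindgren and B. Waggoner. Combinatorial Markov search. arXiv:2502.08976, 2025.

[14] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 1985.

[15] B. C. Dean, M. X. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *FOCS*, 2004.

[16] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

[17] R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. *EC*, 2016.

[18] J. Bruno, E. G. Coffman and R. Sethi. Scheduling independent tasks to reduce mean finishing time. *Communications of the ACM*, 1974.

[19] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 2015.
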